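# Tight Approximation Thresholds for DR-Submodular Maximization with Variance and Over-Exposure Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

Jadav, Singh and Aggarwal state guarantees for $\gamma$-weakly DR-submodular maximization over down-closed convex bodies, aimed at DR-submodular models made non-monotone by variance regularization or over-exposure costs. We determine how far guarantees for these objectives can go. Consider the mean minus $\lambda$ times the variance of monotone DR-submodular scenario functions with values in $[0,1]$. With value and gradient oracles for the objective, the optimal ratio is $1-1/e$ for $\lambda\le1/2$, and it drops to $n^{-1/2+o(1)}$ for every $\lambda\in(1/2,1)$. With oracles for the individual scenarios, the optimal ratio on $[1/2,1]$ is exactly $\min\{1-1/e,\,4\lambda(1-\lambda)\}$. Beating $4\lambda(1-\lambda)$ is NP-hard already for unconstrained continuous budget allocation, while the $n^{-1/2+o(1)}$ bound is unconditional. We prove the same results for every smooth convex over-exposure cost. For non-monotone scenarios with individual oracles, we find the optimal ratio exactly when $\lambda\ge\sqrt3/2$, and to within $0.007$ otherwise.

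## 1 Introduction

Maximizing a function with diminishing returns (DR) over a down-closed convex body is a basic model for budget allocation, diversity maximization and probabilistic inference. The optimal approximation ratio for monotone functions is $1-1/e$ [6, 11]. For non-monotone functions, the ratio $0.401$ of Buchbinder and Feldman [7] was recently raised to $4/9$ [3] and then to $2\sqrt3-3\approx0.4641$ [2]. The optimal ratio is a constant $\chi<0.4705$ [3, 9].

Applications often add a penalty. An advertiser pays for reaching a customer too heavily, and a risk-averse planner pays for variance across scenarios. Jadav, Singh and Aggarwal [17] name such objectives as the target of their algorithm. They model them as $\gamma$-weakly DR-submodular functions, meaning that $\nabla F(\mathbf x)\ge\gamma\nabla F(\mathbf y)$ whenever $\mathbf x\le\mathbf y$. They state a dimension-free guarantee $\Phi_\gamma\le0.401$ that uses only values and gradients of $F$.

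This model does not reach the non-monotone case. For $\gamma<1$, taking $\mathbf x=\mathbf y$ shows that $F$ is monotone. One might hope that another definition would retain a guarantee like $\Phi_\gamma$. We therefore study the penalized objectives themselves. Once the penalty can induce non-monotonicity, no dimension-free guarantee is possible from values and gradients of $F$, so no change of definition can help. Access to the individual scenarios restores a constant ratio, and we find the optimal constant.

The proofs use three ideas.

- **Cancellation across scales.** A scenario pushed past the peak of its utility can exactly cancel the gradient of another scenario. Before it reaches the peak, it leaks information. We cancel the leak with a second pair of scenarios at a smaller scale, and iterate.
- **Two losses that do not multiply.** A scenario can fall short of its target or overshoot it, but cannot do both. We show that the ratio is the minimum of the two corresponding factors, although the variance couples the scenarios.
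- **Forced overshoot.** A reduction from Label Cover makes it NP-hard to tell whether almost all customers can receive the ideal exposure, or almost all must be either nearly untouched or nearly saturated.

### 1.1 Our Contribution

Let $f_1,\dots,f_m$ be DR-submodular scenarios with values in $[0,1]$. We maximize either $\mathbb E_j[f_j]-\lambda\operatorname{Var}_j[f_j]$ or $\mathbb E_j[u(f_j)]$, where $u$ is a concave utility net of over-exposure cost. Approximability is governed by the fraction $\tau$ of the peak utility that remains at full exposure. For the variance penalty, $\tau=1$ when $\lambda\le1/2$, and $\tau=4\lambda(1-\lambda)$ when $1/2\le\lambda\le1$. Theorem 4.5 establishes the following.

- With oracles for the scenarios, the optimal ratio is $\min\{1-1/e,\tau\}$ for monotone scenarios, and $\tau$ if they are also concave. Thus a variance penalty does not lower the ratio $1-1/e$ until $\lambda=(1+e^{-1/2})/2\approx0.803$.
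- For non-monotone scenarios, the optimal ratio with these oracles lies between $\min\{2\sqrt3-3,\tau\}$ and $\min\{\chi,\tau\}$.
- With oracles for the objective alone, as in [17], the optimal ratio is $n^{-1/2+o(1)}$ whenever $0<\tau<1$. Any constant ratio needs $e^{\Omega(n)}$ queries, even if the problem without the penalty is a convex program.

| $\lambda$ | $\Phi_{1-2\lambda}$ from [17] | Ignoring the penalty | Optimal, objective access | Optimal, scenario access |
|---|---|---|---|---|
| 0.10 | 0.391 | 0.569 | 0.632 | 0.632 |
| 0.25 | 0.345 | 0.474 | 0.632 | 0.632 |
| 0.45 | 0.095 | 0.348 | 0.632 | 0.632 |
| 0.60 | does not apply | 0.253 | $n^{-1/2+o(1)}$ | 0.632 |
| 0.80 | does not apply | 0.126 | $n^{-1/2+o(1)}$ | 0.632 |
| 0.90 | does not apply | 0.063 | $n^{-1/2+o(1)}$ | 0.360 |

*Table 1: Ratios for the variance penalty with monotone scenarios. For $\lambda<1/2$ the weak-DR parameter is $1-2\lambda$ (Lemma 2.1). Ignoring the penalty and maximizing the mean, which uses scenario access, gives $(1-\lambda)(1-1/e)$.*

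### 1.2 Related Work

The closest algorithmic results concern risk measures that are monotone in the scenario values. Wilder [26] obtains $1-1/e$ for conditional value at risk. Staib, Wilder and Jegelka [24] obtain it for a distributionally robust objective, which equals the mean minus a multiple of the standard deviation when the variance is large enough. Our case $\tau=1$ follows from the same standard argument, and our contribution concerns $\tau<1$. Simultaneous guarantees for several submodular functions go back to [8]. Abebe, Adamic and Kleinberg [1] study over-exposure in a different, network-based model.

The closest lower bounds concern approximately submodular functions [14, 16]. There the adversary may perturb the objective arbitrarily, whereas here every perturbation must come from a fixed penalty applied to exactly DR-submodular scenarios. Hiding a random set is standard [25], as is writing a function as a difference of two submodular functions [20]. Our NP-hardness proof draws on the partition test of Feige [11], the hardness of learning monomials [12], and the use of many scales for unique coverage [10].

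Santiago and Yoshida [23] noted that a multiplicative relaxation of submodularity becomes a strengthening on negative marginals. The number $\tau$ is the monotonicity ratio of $u$ in the sense of [19].

## 2 Preliminaries and Notation

Vector inequalities are coordinatewise, and $\mathbf x(A)=\sum_{i\in A}x_i$. A $C^1$ function $f$ on $[0,1]^n$ is *DR-submodular* if $\nabla f(\mathbf x)\ge\nabla f(\mathbf y)$ for $\mathbf x\le\mathbf y$. Such a function is concave along nonnegative directions. It is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz.

An instance consists of a down-closed convex body $P\subseteq[0,1]^n$ with a linear optimization oracle, and $L$-smooth DR-submodular *scenarios* $f_1,\dots,f_m:[0,1]^n\to[0,1]$ with probabilities $\pi_j$. For $\mathbf s\in\mathbb R^m$, write $\mathbb E[\mathbf s]=\sum_j\pi_js_j$.

A *utility* is a concave $C^3$ function $u:[0,1]\to\mathbb R$ with $u(0)=0$ and $u'(0)>0$. The two penalties are
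$$
\text{over-exposure: } U(\mathbf s)=\sum_j\pi_ju(s_j),\qquad
\text{variance: } U(\mathbf s)=\mathbb E[\mathbf s]-\lambda\operatorname{Var}[\mathbf s].
$$
The utility $u$, or the weight $\lambda>0$, is fixed. For the variance penalty we set $u(s)=s-\lambda s^2$, so that
$$
U(\mathbf s)=\sum_j\pi_ju(s_j)+\lambda\,\mathbb E[\mathbf s]^2. \tag{1}
$$
In both cases $U$ is concave. With $\mathbf f=(f_1,\dots,f_m)$, define
$$
F=U\circ\mathbf f,\qquad \mathrm{OPT}=\max_PF,\qquad \tau=\frac{\max\{u(1),0\}}{\max u}.
$$
We have $\tau<1$ exactly when $u'(1)<0$.

*Objective access* provides $F$ and $\nabla F$ anywhere in the cube. *Scenario access* provides each $\pi_j$, $f_j$ and $\nabla f_j$. An algorithm *has ratio $\alpha$* if, given $\varepsilon>0$, it runs in time $\mathrm{poly}(n,m,L,1/\varepsilon)$ and returns a point of $P$ of expected value at least $\alpha\,\mathrm{OPT}-\varepsilon$. The guarantee in [17] has this form. We count real arithmetic operations, except in NP-hardness statements, which concern explicit instances in the Turing model.

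**Lemma 2.1.** *For monotone scenarios and $\lambda<1/2$, the variance-penalized objective is $(1-2\lambda)$-weakly DR-submodular, and this parameter is best possible. For $\lambda>1/2$, it need not be $\gamma$-weakly DR-submodular for any $\gamma\in(0,1]$.*

We consider three nested classes of scenarios, each with a coefficient $c$.

| Class | Scenarios | $c$ |
|---|---|---|
| $\mathcal C_1$ | monotone, concave and DR-submodular | $1$ |
| $\mathcal C_2$ | monotone and DR-submodular | $1-1/e$ |
| $\mathcal C_3$ | DR-submodular | $2\sqrt3-3$ |

The class $\mathcal C_1$ contains the *budget allocation* scenarios $1-\prod_i(1-p_i)^{x_i}$ of [6]. These are the functions $1-e^{-\langle\mathbf a,\mathbf x\rangle}$ with $\mathbf a\ge\mathbf 0$.

**Lemma 2.2** ([27] for $\mathcal C_2$; [2, Theorem 4.2] for $\mathcal C_3$). *For each class there are an explicit map $h:P\to P$, independent of $f$, and vectors $\mathbf g_f(\mathbf x)$ such that every $f$ in the class satisfies*
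$$
c\,f(\mathbf o)\le f(h(\mathbf x))+\langle\mathbf g_f(\mathbf x),\mathbf o-\mathbf x\rangle\qquad(\mathbf x,\mathbf o\in P). \tag{2}
$$
*The vector $\mathbf g_f(\mathbf x)$ has norm $\mathrm{poly}(n,L)$ and can be computed to accuracy $\varepsilon$ in time $\mathrm{poly}(n,L,1/\varepsilon)$.*

Both lemmas are treated in Appendix A.

## 3 Supporting Results

The first two lemmas drive the algorithm, and the last two drive the query lower bound.

**Lemma 3.1 (Overshoot).** *Let $0<\alpha\le\tau$. If $\mathbf s,\mathbf t\in[0,1]^m$ and $\mathbf s\ge\alpha\mathbf t$, then $U(\mathbf s)\ge\alpha U(\mathbf t)$.*

*Proof.* The concave function $U$ attains its minimum over $\prod_j[\alpha t_j,1]$ at a vertex. We may therefore assume that $s_j=1$ on a set $A$ and $s_j=\alpha t_j$ on its complement $B$. On $A$ we have $u(1)=\tau\max u\ge\alpha u(t_j)$. On $B$, concavity gives $u(\alpha t_j)\ge\alpha u(t_j)$. This settles over-exposure.

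For the variance penalty, put $a=\sum_A\pi_jt_j$ and $b=\sum_B\pi_jt_j$. Then $\mathbb E[\mathbf s]\ge a+\alpha b$. By Cauchy–Schwarz,
$$
\sum_B\pi_j\bigl(u(\alpha t_j)-\alpha u(t_j)\bigr)=\lambda\alpha(1-\alpha)\sum_B\pi_jt_j^2\ge\lambda\alpha(1-\alpha)b^2.
$$
Now (1) gives
$$
U(\mathbf s)-\alpha U(\mathbf t)\ge\lambda\bigl[\alpha(1-\alpha)b^2+(a+\alpha b)^2-\alpha(a+b)^2\bigr]=\lambda(1-\alpha)a^2\ge0.\qquad\square
$$

The next lemma linearizes $U$ with nonnegative weights. For the variance penalty, its truncation is the one behind monotone mean–variance preferences [18].

**Lemma 3.2 (Targets).** *Given $\mathbf v\in\mathbb R^m_{\ge0}$, one can compute in polynomial time a vector $\mathbf t\in[0,1]^m$ with $\mathbf t\le\mathbf v$, and a vector $\mathbf q\ge\mathbf 0$ with $\sum_jq_j=O(1)$, such that*
$$
U(\mathbf s)\le U(\mathbf t)+\langle\mathbf q,\mathbf s-\mathbf v\rangle\qquad\text{for all }\mathbf s\in[0,1]^m.
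$$

*Proof.* Set $t_j=\min\{v_j,\theta\}$. For over-exposure, $\theta$ is a maximizer of $u$. For the variance penalty, $\theta\in[0,1]$ solves
$$
\theta=\min\Bigl\{1,\ \frac1{2\lambda}+\sum_j\pi_j\min\{v_j,\theta\}\Bigr\}.
$$
This piecewise linear equation has a solution by continuity, which can be found by sorting. In this case $\partial_jU(\mathbf t)=2\lambda\pi_j(\frac1{2\lambda}+\mathbb E[\mathbf t]-t_j)$.

For both penalties $\nabla U(\mathbf t)\ge\mathbf 0$, and $\partial_jU(\mathbf t)=0$ if $t_j=\theta<1$. Let $q_j=\partial_jU(\mathbf t)$ if $v_j\le\theta$, and $q_j=0$ otherwise. Concavity gives $U(\mathbf s)-U(\mathbf t)\le\sum_j\partial_jU(\mathbf t)(s_j-t_j)$. A term with $v_j\le\theta$ equals $q_j(s_j-v_j)$. A term with $v_j>\theta$ is zero if $\theta<1$, and nonpositive if $\theta=1$. $\square$

Call a $C^2$ function on a box with least point $\mathbf 0$ *tame* if it vanishes at $\mathbf 0$, its gradient is nonnegative, and its Hessian is both entrywise nonpositive and negative semidefinite. The box may be unbounded. Tame scenarios lie in $\mathcal C_1$.

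Nonnegative combinations of tame functions are tame. So are compositions $G(g_1,\dots,g_d)$, because their Hessian is $J^{\mathsf T}(\nabla^2G)J+\sum_i\partial_iG\,\nabla^2g_i$, where the Jacobian $J$ is entrywise nonnegative.

For a $C^2$ function $R$ on $\mathbb R^2_{\ge0}$, let $\|R\|$ be the supremum of the absolute values of its partial derivatives of orders $0$, $1$ and $2$. Call $R$ a *residual* if $\|R\|\le1$, $R(0,0)=0$, and $R(a,b)=0$ whenever $a\ge1$ or $b\ge4$.

The next lemma says that two scenarios can produce any residual. The error consists of a function of $a$ alone and a new residual at a scale $\Lambda$ times smaller. The proof is in Appendix B.

**Lemma 3.3 (Cancellation).** *Let $u$ be a utility with $u'(1)<0$. There are constants $\varepsilon_0>0$ and $C_0\ge1$, and a tame $d^+:\mathbb R^2_{\ge0}\to[0,1]$ with $u(d^+(a,1))\ge1/C_0$ for all $a$, such that the following holds. For every residual $R$ and every $\Lambda\ge1$, there are a tame $d^-:\mathbb R^2_{\ge0}\to[0,1]$, a residual $R'$ and a univariate function $S$ such that:*

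1. *$u(d^\pm)\ge0$, $\ d^\pm(a,b)\le C_0(\Lambda a+b)$, and $\|d^\pm\|\le C_0\Lambda^2$.*
2. *Whenever $\Lambda a\ge1$ or $\Lambda b\le3$,*
$$
u(d^+(a,b))+u(d^-(a,b))=S(a)+\varepsilon_0\Bigl[R(a,b)-\frac{C_0}{\Lambda}R'(\Lambda a,\Lambda b)\Bigr]. \tag{3}
$$

**Lemma 3.4 (Variance simulates over-exposure).** *For every $\lambda>1/2$ there are $\eta>0$ and a utility $\tilde u$ with $\tilde u'(1)<0$ such that the following holds. If $d_1,\dots,d_m$ are tame scenarios, then $\eta\sum_j\pi_j\tilde u(d_j)$ is the variance-penalized objective of $m+1$ tame scenarios.*

*Proof.* Choose $\theta\in(\frac1{2\lambda},1)$ and $0<\kappa<\min\{1,2\lambda\theta-1\}$, and put $\eta=\min\{\frac{\kappa}{2\lambda},1-\theta\}$. Define
$$
D=\eta\theta\sum_j\pi_jd_j,\qquad f_0=\kappa D-\lambda D^2,\qquad f_j=f_0+\theta d_j.
$$
Since $D\le\kappa/(2\lambda)$, these functions are tame, and $f_j\le\eta+\theta\le1$. Give $f_0$ probability $1-\eta$ and $f_j$ probability $\eta\pi_j$.

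The mean is $f_0+D$ and the variance is $\eta\theta^2\sum_j\pi_jd_j^2-D^2$. The objective is therefore $\eta\sum_j\pi_j\tilde u(d_j)$, where $\tilde u(s)=(1+\kappa)\theta s-\lambda\theta^2s^2$. Finally, $\tilde u'(1)=\theta(1+\kappa-2\lambda\theta)<0$. $\square$

## 4 Main Algorithm and Results

### 4.1 Algorithms

We follow the reduction from inequality (2) to online linear optimization [21], with scenario weights supplied by Lemma 3.2. The learner is online Frank–Wolfe [15]. It is deterministic and makes one linear optimization call per round. For reward vectors $\mathbf w_i$ of norm at most $B$, its points $\mathbf x_i\in P$ satisfy
$$
\sum_{i=1}^T\langle\mathbf w_i,\mathbf o-\mathbf x_i\rangle=O(B\sqrt n\,T^{3/4})\qquad(\mathbf o\in P). \tag{4}
$$

> **Algorithm 1.** For $i=1,\dots,T$:
>
> 1. Receive $\mathbf x_i$ from the learner and set $\mathbf y_i=h(\mathbf x_i)$.
> 2. Apply Lemma 3.2 to $\mathbf v=\mathbf f(\mathbf y_i)/c$, obtaining $\mathbf t_i$ and $\mathbf q$.
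> 3. Give the learner $\mathbf w_i=c^{-1}\sum_jq_j\,\mathbf g_{f_j}(\mathbf x_i)$.
>
> Return the point $\mathbf y_i$ with the largest value of $F$.

**Theorem 4.1.** *If $\tau>0$, Algorithm 1 has ratio $\min\{c,\tau\}$ under scenario access.*

*Proof.* Let $\mathbf o$ be optimal. Apply Lemma 3.2 with $\mathbf s=\mathbf f(\mathbf o)$, and then (2) to each scenario. Since $\mathbf q\ge\mathbf 0$,
$$
\mathrm{OPT}\le U(\mathbf t_i)+\sum_jq_j\bigl(f_j(\mathbf o)-f_j(\mathbf y_i)/c\bigr)\le U(\mathbf t_i)+\langle\mathbf w_i,\mathbf o-\mathbf x_i\rangle.
$$
Computing $\mathbf w_i$ to accuracy $\varepsilon/(2\sqrt n)$ changes the right side by at most $\varepsilon/2$. By (4), for $T=\mathrm{poly}(n,L,1/\varepsilon)$ some $i$ has $U(\mathbf t_i)\ge\mathrm{OPT}-\varepsilon$.

Put $\alpha=\min\{c,\tau\}$. Since $\mathbf f(\mathbf y_i)\ge c\,\mathbf t_i\ge\alpha\mathbf t_i$, Lemma 3.1 gives $F(\mathbf y_i)\ge\alpha\,\mathrm{OPT}-\varepsilon$. $\square$

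Objective access permits the following guarantees, which are proved in Appendix C.

**Theorem 4.2.** *Under objective access:*

1. *If $\tau=1$, ratio $c$ is attainable for $\mathcal C_1$ and $\mathcal C_2$.*
2. *If $\tau>0$, ratio $u(1)/(12u'(0)\sqrt n)$ is attainable for $\mathcal C_3$ with $n+1$ value queries.*

### 4.2 Lower Bounds

**Theorem 4.3.** *Fix either penalty with $\tau<1$. There are constants $C,p_0>0$ such that the following holds for all positive integers $k,n$ with $p=k/n\le p_0$. Let $P=\{\mathbf x\in[0,1]^n:\sum_ix_i\le k\}$. For every randomized algorithm making at most $Q$ objective queries, there is an instance on which its output $X$ satisfies*
$$
\mathbb E\,F(X)\le\Bigl(p\,e^{C\sqrt{\ln(1/p)}}+(Q+1)e^{-p^2n}\Bigr)\mathrm{OPT}.
$$
*The instance has at most $C\sqrt{\ln(1/p)}$ scenarios, all tame. It satisfies $F\ge0$, $\mathrm{OPT}\ge1/C$ and $L\le Cn^C$.*

*Proof.* By Lemma 3.4 it suffices to treat over-exposure. That transformation scales $F$ by a constant and keeps $L$ polynomial.

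**Scales.** Put
$$
\ell=\Bigl\lceil\sqrt{\ln(1/(3p))}\Bigr\rceil,\qquad\Lambda=(3p)^{-1/\ell},\qquad r_i=\Lambda^{-i},\qquad W_i=C_0^ir_i\quad(0\le i\le\ell).
$$
Then $r_\ell=3p$ and $\Lambda\le e^\ell$. For small $p_0$ we have $\Lambda\ge2C_0$, so $W=2\sum_iW_i$ lies in $[2,4]$.

Start from $R_0=0$. For $i=0,\dots,\ell$, apply Lemma 3.3 to $R_i$ to obtain $d_i^-$, $S_i$ and $R_{i+1}$, and write $d_i^+=d^+$. Use the parameter $\Lambda$ when $i<\ell$, and the parameter $3/p$ when $i=\ell$.

**Instances.** Let $K=pk=p^2n$. Fix a tame function $\sigma:\mathbb R_{\ge0}\to[0,2]$ with bounded second derivative and with $\sigma(v)=v$ on $[0,1]$. For a set $O\subseteq[n]$ of size $k$, define the tame functions
$$
\mu(\mathbf x)=\frac{\mathbf x([n])}n,\qquad
\nu(\mathbf x)=\frac{\mathbf x(O)+K\sigma\bigl(\mathbf x([n]\setminus O)/K\bigr)}k.
$$
The scenarios are $d_i^\pm(\mu/r_i,\nu/r_i)$ for $0\le i\le\ell$, each with probability $W_i/W$. They are tame, and they are $n^{O(1)}$-smooth because $p\ge1/n$.

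Let $F_O\ge0$ be the objective. By symmetry, $\mathrm{OPT}$ does not depend on $O$. The indicator vector of $O$ is feasible and has $\nu=1$, so the scenario $d_0^+$ gives $\mathrm{OPT}\ge1/(4C_0)$.

**Typical points.** Call $\mathbf x$ *typical for $O$* if $\mathbf x(O)<2k\mu(\mathbf x)+K$. Such a point has $\nu\le2\mu+3p$. For fixed $\mathbf x$ and uniformly random $O$, Maclaurin's inequality gives
$$
\mathbb E\,e^{\mathbf x(O)}\le\Bigl(\frac1n\sum_ie^{x_i}\Bigr)^k\le(1+2\mu)^k\le e^{2k\mu}.
$$
By Markov's inequality, $\mathbf x$ fails to be typical with probability at most $e^{-K}$.

**Typical points reveal nothing.** We claim that, on typical points, $F_O$ is a function of $\mu$ that does not depend on $O$.

If $\mu\le p^2$, then $\mathbf x([n])\le K$. Hence $\nu=\mu/p$ and the claim holds.

Suppose that $\mu\ge p^2$. For $i<\ell$, either $\mu\ge r_{i+1}$, or $\nu\le2r_{i+1}+r_\ell\le3r_{i+1}$. So (3) applies at level $i$ with $(a,b)=(\mu,\nu)/r_i$. At level $\ell$ we have $(3/p)\mu/r_\ell\ge1$, so (3) applies and its term $R_{\ell+1}$ vanishes. Since $W_{i+1}=W_iC_0/\Lambda$ and $R_0=0$, the residuals telescope to zero. Thus
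$$
F_O(\mathbf x)=\frac1W\sum_{i=0}^{\ell}W_iS_i(\mu/r_i),
$$
which proves the claim.

Every constant vector is typical. Hence $\bar F(\mathbf x)=F_O(\mu(\mathbf x)\mathbf 1)$ is a valid instance that does not depend on $O$, and it equals $F_O$ on all typical points. These points form a relatively open subset of the cube, so the gradients also agree there.

**Typical feasible points have small value.** Such a point has $\mu\le p$ and $\nu\le5p$. Use $u(s)\le u'(0)s$, Lemma 3.3(1) for $i<\ell$, and $d_\ell^\pm\le1$. This gives
$$
F_O(\mathbf x)\le u'(0)\Bigl[\sum_{i<\ell}C_0^{i+1}(\Lambda+5)p+3pC_0^\ell\Bigr]
\le6u'(0)(\ell+1)C_0^\ell\Lambda p
\le p\,e^{C\sqrt{\ln(1/p)}}\,\mathrm{OPT}.
$$

**Conclusion.** Fix the algorithm's random bits and run it on $\bar F$. Its queries and its output do not depend on $O$. With probability at least $1-(Q+1)e^{-K}$ over $O$, all of them are typical. In that case the run on $F_O$ is identical, and the preceding bound applies to the output. Otherwise the output has value at most $\mathrm{OPT}$. Averaging over the random bits and over $O$ gives a set $O$ that satisfies the theorem. $\square$

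The second lower bound holds when the whole instance is given. Its proof is in Appendix D.

**Theorem 4.4.** *Fix either penalty with $\tau<1$, and let $\delta>0$. There is a constant $v_0>0$ such that it is NP-hard to distinguish $\mathrm{OPT}\ge v_0$ from $\mathrm{OPT}\le(\tau+\delta)v_0$. This holds for $P=[0,1]^n$ and budget allocation scenarios with $L=O(1)$.*

### 4.3 The Main Result

**Theorem 4.5.** *Fix either penalty. In the upper bounds of parts 1–3, assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. An optimal ratio of $0$ means that no positive constant is attainable.*

1. *Under scenario access, the optimal ratio is $\tau$ for $\mathcal C_1$ and $\min\{1-1/e,\tau\}$ for $\mathcal C_2$.*
2. *Under scenario access, the optimal ratio for $\mathcal C_3$ lies between $\min\{2\sqrt3-3,\tau\}$ and $\min\{\chi,\tau\}$. For the variance penalty it equals $\tau$ when $\lambda\ge\sqrt3/2$.*
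3. *Under objective access with $\tau=1$, the optimal ratio is $1$ for $\mathcal C_1$ and $1-1/e$ for $\mathcal C_2$.*
4. *Under objective access with $0<\tau<1$, the optimal ratio is $n^{-1/2+o(1)}$ for each of the three classes. Whenever $\tau<1$, every positive constant ratio requires $e^{\Omega(n)}$ queries.*

*Proof.* Theorems 4.1 and 4.2 give the algorithms, and Theorem 4.4 gives the upper bound $\tau$.

For the upper bounds $1-1/e$ and $\chi$, take a single scenario $\eta f$ with $\eta>0$ small. The variance penalty then vanishes. For over-exposure, $u(\eta)f\le u(\eta f)\le\eta u'(0)f$, and $u(\eta)/(\eta u'(0))\to1$ as $\eta\to0$. So hardness for $f$ transfers to $F$.

For $\mathcal C_2$, let $f$ be the multilinear extension of the covered fraction in a maximum coverage instance, and let $P$ be the cardinality polytope. Then $L\le n$, and the continuous and discrete optima coincide [4]. It is NP-hard to distinguish optimum $1$ from optimum at most $1-1/e+\delta$ [11].

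For $\mathcal C_3$, any ratio above $\chi$ requires exponentially many value and gradient queries [9, Theorem 2]. The hard instances there are a fixed $C^2$ function of block averages, so $L=O(1)$ and $\mathrm{OPT}=\Omega(1)$. The last assertion of part 2 holds because $4\lambda(1-\lambda)=2\sqrt3-3$ at $\lambda=\sqrt3/2$.

For part 4, apply Theorem 4.3 with $k=\lceil\sqrt n\ln n\rceil$, and run the algorithm with $\varepsilon=1/n$. Then $Q=n^{O(1)}$ and $p^2n\ge\ln^2n$, so the ratio is at most $n^{-1/2}e^{O(\sqrt{\ln n})}$. Taking $p$ to be a small constant gives the exponential query bound. $\square$

## 5 Conclusion

For variance-penalized monotone models, the guarantee of [17] applies when $\lambda<1/2$. There it can be raised to $1-1/e$ and no further. For $\lambda>1/2$, no dimension-free guarantee is possible with the same oracles. Scenario access gives exactly $\min\{1-1/e,4\lambda(1-\lambda)\}$ up to $\lambda=1$, and no positive constant from that point on.

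Two questions remain open. One is the factor $e^{O(\sqrt{\ln n})}$ between Theorems 4.2 and 4.3. The other is the exact constant for non-monotone scenarios, both under scenario access with $\tau>2\sqrt3-3$ and under objective access with $\tau=1$.

## References

[1] R. Abebe, L. Adamic, J. Kleinberg. Mitigating overexposure in viral marketing. AAAI, 2018.

[2] V. Aggarwal, D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

[3] V. Aggarwal, Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

[4] A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim., 2004.

[5] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.

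[6] A. Bian, B. Mirzasoleiman, J. Buhmann, A. Krause. Guaranteed non-convex optimization: submodular maximization over continuous domains. AISTATS, 2017.

[7] N. Buchbinder, M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC, 2024.

[8] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS, 2010.

[9] S. Chen, Y. Gao, K. Lin, X. Sun, J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

[10] E. Demaine, U. Feige, M. Hajiaghayi, M. Salavatipour. Combination can be hard: approximability of the unique coverage problem. SIAM J. Comput., 2008.

[11] U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM, 1998.

[12] V. Feldman. Optimal hardness results for maximizing agreements with monomials. CCC, 2006.

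[13] M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. SODA, 2009.

[14] A. Hassidim, Y. Singer. Submodular optimization under noise. COLT, 2017.

[15] E. Hazan, S. Kale. Projection-free online learning. ICML, 2012.

[16] T. Horel, Y. Singer. Maximization of approximately submodular functions. NeurIPS, 2016.

[17] H. Jadav, R. Singh, V. Aggarwal. Stronger approximation guarantees for non-monotone $\gamma$-weakly DR-submodular maximization. arXiv:2601.00611.

[18] F. Maccheroni, M. Marinacci, A. Rustichini, M. Taboga. Portfolio selection with monotone mean-variance preferences. Math. Finance, 2009.

[19] L. Mualem, M. Feldman. Using partial monotonicity in submodular maximization. NeurIPS, 2022.

[20] M. Narasimhan, J. Bilmes. A submodular-supermodular procedure with applications to discriminative structure learning. UAI, 2005.

[21] M. Pedramfar, V. Aggarwal. From linear to linearizable optimization. NeurIPS, 2024.

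[22] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

[23] R. Santiago, Y. Yoshida. Weakly submodular function maximization using local submodularity ratio. ISAAC, 2020.

[24] M. Staib, B. Wilder, S. Jegelka. Distributionally robust submodular maximization. AISTATS, 2019.

[25] J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.

[26] B. Wilder. Risk-sensitive submodular optimization. AAAI, 2018.

[27] Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML, 2022.

## A Proofs of the Lemmas in Section 2

**Proof of Lemma 2.1.** We have $\nabla F=\sum_j\pi_jw_j\nabla f_j$, where $w_j=1+2\lambda(\mathbb E[\mathbf f]-f_j)$. Let $\lambda<1/2$ and $\mathbf x\le\mathbf y$, and put $z=1-2\lambda f_j(\mathbf x)\ge1-2\lambda$. Then $w_j(\mathbf x)\ge z$ and $0<w_j(\mathbf y)\le z+2\lambda$. Since $z/(z+2\lambda)\ge1-2\lambda$ and $\nabla f_j(\mathbf x)\ge\nabla f_j(\mathbf y)\ge\mathbf 0$, we get $\nabla F(\mathbf x)\ge(1-2\lambda)\nabla F(\mathbf y)$.

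Now take $f_1=x_1$ with probability $\pi$ and $f_2=x_2$ with probability $1-\pi$. Then
$$
\partial_1F=\pi\bigl(1-2\lambda(1-\pi)(x_1-x_2)\bigr).
$$
The ratio of its values at $(1,0)$ and $(1,1)$ tends to $1-2\lambda$ as $\pi\to0$. This proves sharpness. If $\lambda>1/2$ and $\pi$ is small, the first value is negative and the second is positive, which excludes every $\gamma>0$. $\square$

**Proof of Lemma 2.2.** Moving one coordinate by $1/2$ and using smoothness shows that $|\partial_if|\le2+L/4$.

For $\mathcal C_1$, take $h(\mathbf x)=\mathbf x$ and $\mathbf g_f=\nabla f$.

For $\mathcal C_2$, monotonicity and concavity along $\mathbf y\vee\mathbf o-\mathbf y$ give
$$
\langle\nabla f(\mathbf y),\mathbf o\rangle\ge f(\mathbf o)-f(\mathbf y). \tag{5}
$$
Take $h(\mathbf x)=\mathbf x$ and $\mathbf g_f(\mathbf x)=\int_0^1e^{z-1}\nabla f(z\mathbf x)\,dz$, and let $I=\int_0^1e^{z-1}f(z\mathbf x)\,dz$. By (5), $\langle\mathbf g_f,\mathbf o\rangle\ge(1-1/e)f(\mathbf o)-I$. Integration by parts gives $\langle\mathbf g_f,\mathbf x\rangle=f(\mathbf x)-f(\mathbf 0)/e-I$. Subtracting proves (2).

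For $\mathcal C_3$, Theorem 4.2 of [2] gives an explicit coordinatewise map with $\mathbf 0\le h(\mathbf x)\le\mathbf x$, and a field $g(f,\mathbf x)$, such that
$$
f(\mathbf o)\le c^{-1}f(h(\mathbf x))+\langle g(f,\mathbf x),\mathbf o-\mathbf x\rangle
$$
for every nonnegative $C^1$ DR-submodular $f$ and all $\mathbf x,\mathbf o$ in the cube. Take $\mathbf g_f=c\,g(f,\cdot)$. By formula (26) of [2], the field is a sum of polynomially many values of $f$ and one-dimensional integrals of values and derivatives of $f$. The integrals run along smooth curves with bounded piecewise smooth weights.

In both $\mathcal C_2$ and $\mathcal C_3$, Riemann sums give the stated running time. $\square$

## B Proof of Lemma 3.3

All constants in this proof depend only on $u$.

**Fixed functions.** The largest maximizer of $u$ lies in $(0,1)$. Choose $s_1<s_2<1$ slightly to its right, so that $u'(s_1)<0$ and $u(s_2)>0$. Then $u\ge0$ on $[0,s_2]$. Let $H_0=u(s_1)-u(s_2)$, and define $\varphi:[0,H_0]\to[0,s_2-s_1]$ by
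$$
u(s_1+\varphi(z))=u(s_1)-z. \tag{6}
$$
This is the inverse of a convex $C^3$ function with positive derivative that vanishes at $0$. Hence $\varphi$ is tame.

Let $\rho(a)=1-\max\{1-a,0\}^4$. This function is tame and $C^3$, it equals $1$ on $[1,\infty)$, and it has $\rho'>0>\rho''$ on $[0,1)$. Choose $\eta>0$ so small that $u'>0$ on $[0,3\eta]$ and $u(3\eta)\le H_0/2$. Set
$$
d^+(a,b)=\eta\Bigl[\rho\Bigl(\frac a6\Bigr)+\rho\Bigl(\frac b6\Bigr)+\rho\Bigl(\frac{a+b}6\Bigr)\Bigr],\qquad G=u\circ d^+.
$$
Both functions are tame, and $G(a,1)\ge G(0,1)>0$.

On the compact box $\mathcal B=[0,1]\times[0,4]$, the gradient of $G$ is strictly positive. Its Hessian there is negative definite and has strictly negative entries. Residuals vanish outside $\mathcal B$ and have norm at most $1$. So there is $\varepsilon_0\in(0,H_0/2]$ such that $G-\varepsilon_0R$ is tame for every residual $R$. Its values lie in $[0,H_0]$.

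**The second scenario.** Given $R$ and $\Lambda$, define
$$
\xi=\varphi\circ(G-\varepsilon_0R),\qquad d^-(a,b)=s_1\rho(\Lambda a)+\xi(a,b).
$$
Both are tame, $d^-\le s_2$, and $\|\xi\|\le C_1$ for a constant $C_1$. Since $\rho(a)\le4a$, property 1 and the bound $G(a,1)\ge1/C_0$ hold for all large enough $C_0$.

**The identity.** For $a\ge0$ and $0\le z\le s_2-s_1$, put
$$
\Gamma(a,z)=u(s_1\rho(a)+z)-u(s_1+z).
$$
This function is $C^3$ with bounded derivatives, and it vanishes for $a\ge1$. By (6), $u(s_1+\xi)=u(s_1)-G+\varepsilon_0R$. Therefore
$$
u(d^+)+u(d^-)=S(a)+\varepsilon_0R(a,b)+\bigl[\Gamma(\Lambda a,\xi(a,b))-\Gamma(\Lambda a,0)\bigr], \tag{7}
$$
where $S(a)=u(s_1)+\Gamma(\Lambda a,0)$.

Fix a smooth function $\omega$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. Put $E(a,b)=\Lambda\xi(a/\Lambda,b/\Lambda)$ and
$$
\tilde R(a,b)=\Lambda\,\omega(b)\bigl[\Gamma(a,E/\Lambda)-\Gamma(a,0)\bigr]
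=\omega(b)\,E\int_0^1\partial_z\Gamma(a,\theta E/\Lambda)\,d\theta.
$$
Since $\xi(0,0)=0$ and $\Lambda\ge1$, the function $E$ and its first and second partial derivatives are bounded by $5C_1$ on $\mathcal B$. The function $\partial_z\Gamma$ is $C^2$ with bounded derivatives. The integral formula thus gives $\|\tilde R\|\le C_2$, for a constant $C_2$ independent of $R$ and $\Lambda$.

Moreover, $\tilde R$ vanishes at the origin and whenever $a\ge1$ or $b\ge4$. Taking $C_0\ge C_2/\varepsilon_0$ makes $R'=-\tilde R/(\varepsilon_0C_0)$ a residual.

If $\Lambda b\le3$, the bracket in (7) equals $\tilde R(\Lambda a,\Lambda b)/\Lambda$, because $\omega(\Lambda b)=1$. If $\Lambda a\ge1$, both quantities are zero. This proves (3). $\square$

## C Proof of Theorem 4.2

**Part 1.** If $\tau=1$, then $U$ is concave and nondecreasing on $[0,1]^m$. For $\mathcal C_1$, this makes $F$ concave. For $\mathcal C_2$, inequality (5) for the scenarios gives
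$$
\langle\nabla F(\mathbf y),\mathbf o\rangle\ge\langle\nabla U(\mathbf f(\mathbf y)),\mathbf f(\mathbf o)-\mathbf f(\mathbf y)\rangle\ge F(\mathbf o)-F(\mathbf y).
$$
The proof of Lemma 2.2 for $\mathcal C_2$ used only (5), nonnegativity and smoothness. So in both cases (2) holds for $F$ itself, with $h$ the identity. Give the vectors $\mathbf g_F(\mathbf x_i)$ to the learner, return its best point, and apply (4).

**Part 2.** The mean $G=\mathbb E[\mathbf f]$ is nonnegative and DR-submodular. For both penalties,
$$
u(1)\,G\le F\le u'(0)\,G. \tag{8}
$$
We use two properties of $G$. First, it is subadditive, since $G(\mathbf x+\mathbf y)-G(\mathbf x)\le G(\mathbf y)-G(\mathbf 0)$. Second, if $\mathbf y,\mathbf z\in[0,1]^n$ and $\mathbf y\le r\mathbf z$ with $r\ge1$, then
$$
G(\mathbf y)\le4r\,G(\mathbf z/2). \tag{9}
$$
To see this, put $\mathbf y'=\mathbf y/(2r)$. Concavity along $\mathbf y$ gives $G(\mathbf y')\ge G(\mathbf y)/(2r)$. The point $\mathbf z/2$ is the midpoint of $\mathbf y'$ and $\mathbf z-\mathbf y'\ge\mathbf y'$, so $G(\mathbf z/2)\ge G(\mathbf y')/2$.

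We next find a central point of $P$ by a volume argument, in the spirit of [13]. Let $b_i=\max_Px_i>0$, and start from $\mathbf z=\frac1n\sum_ib_i\mathbf e_i\in P$. While linear optimization finds $\mathbf v\in P$ with $\sum_iv_i/z_i>2n$, replace $\mathbf z$ by $(1-\theta)\mathbf z+\theta\mathbf v$, where $\theta=1/(4n)$.

Each step multiplies $\prod_iz_i$ by at least $(1-\theta)^n(1+2n\theta)\ge9/8$. The product starts at $n^{-n}\prod_ib_i$ and never exceeds $\prod_ib_i$. So the process stops after $O(n\log n)$ steps.

At the end, an optimal $\mathbf o$ satisfies $\sum_io_i/z_i\le2n$. Hence the set $I=\{i:o_i>2\sqrt n\,z_i\}$ has at most $\sqrt n$ elements. Subadditivity and (9) give
$$
G(\mathbf o)\le8\sqrt n\,G(\mathbf z/2)+4\sum_{i\in I}G(b_i\mathbf e_i/2).
$$
So one of the $n+1$ feasible points $\mathbf z/2,\ b_1\mathbf e_1/2,\dots,b_n\mathbf e_n/2$ has $G$-value at least $G(\mathbf o)/(12\sqrt n)$. Return the one with the largest value of $F$, and apply (8). $\square$

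## D Proof of Theorem 4.4

A Label Cover instance is a bipartite graph $(W,V,E)$ with a map $\psi_e:\Sigma_V\to\Sigma_W$ on each edge. A labeling satisfies $e=(w,v)$ if $\psi_e$ sends the label of $v$ to the label of $w$. For every $\zeta>0$ there are constant-size alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\zeta$ fraction of the edges [5, 22].

Let $s^*\in(0,1)$ maximize $u$, and put $\kappa=-\ln(1-s^*)$. Fix a small $\eta>0$ with $1/\eta$ an integer, and set
$$
k=\eta^{-2},\qquad r=k/\eta^2,\qquad\zeta=\eta/(kr)^2,\qquad M=k|\Sigma_V|.
$$
The constants in $O(\eta)$ below depend only on the penalty.

**Construction.** There is a variable $x_{v,a}\in[0,1]$ for each $v\in V$ and $a\in\Sigma_V$. A scenario is drawn as follows, with independent random choices.

1. Choose $w\in W$ with probability proportional to its degree. Choose $k$ independent uniform edges $(w,v_1),\dots,(w,v_k)$ at $w$, with maps $\psi_1,\dots,\psi_k$. A *slot* is a pair $(t,a)\in[k]\times\Sigma_V$, and it refers to the variable $x_{v_t,a}$.
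2. Choose a uniform map $\sigma:\Sigma_W\to[k]$, and let $A=\{(t,a):\sigma(\psi_t(a))=t\}$.
3. Let $T\subseteq\Sigma_W$ contain each label with probability $\eta$, and let $N$ contain each slot with probability $\eta/k$. Put $B=N\cup\{(t,a):\psi_t(a)\in T\}$.
4. Choose $j\in[1/\eta]$ uniformly, and put $M_j=M\eta^{-2j}$.

The scenario is
$$
f(\mathbf x)=1-\exp\bigl(-\kappa\,\mathbf x(A)-M_j\,\mathbf x(B)\bigr),
$$
where the sums run over slots. There are polynomially many scenarios. Each has a constant number of variables and constant coefficients, so $L=O(1)$. The coefficients may be rounded to rationals with an arbitrarily small change in $f$.

**Completeness.** Let $\mathbf x$ be the indicator vector of a satisfying labeling. The labels of $v_1,\dots,v_k$ all project to the label of $w$, so $\mathbf x(A)=1$. Also, $\mathbf x(B)=0$ with probability at least $1-2\eta$. In that case $f(\mathbf x)=s^*$. Hence
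$$
\mathbb E\,u(f(\mathbf x))\ge\max u-O(\eta). \tag{10}
$$

**Soundness.** Suppose that no labeling satisfies more than a $\zeta$ fraction of the edges, and fix any $\mathbf x$. Let
$$
S_v=\{a:x_{v,a}\ge\eta/M\},\qquad S=\{(t,a):a\in S_{v_t}\}.
$$
Let $\mathcal E$ be the event that $A$ meets $S$ and $B$ misses $S$. We show that $\Pr[\mathcal E]\le3\eta$ by conditioning on step 1.

*Case 1: $|S|>r$.* The set $N$ misses $S$ with probability at most $(1-\eta/k)^r\le e^{-1/\eta}\le\eta$.

*Case 2: $|S|\le r$, and the sets $\psi_t(S_{v_t})$ are pairwise disjoint.* Let $z$ be the size of their union. Then $A$ meets $S$ with probability at most $z/k$. Independently, $T$ misses the union with probability $(1-\eta)^z$. So $\mathcal E$ has conditional probability at most $ze^{-\eta z}/k\le1/(\eta k)=\eta$.

*Case 3: $|S|\le r$, and two of these sets intersect.* We bound the probability of this case itself. Let $\beta$ be the probability that $|S_{v_1}|,|S_{v_2}|\le r$ and $\psi_1(S_{v_1})\cap\psi_2(S_{v_2})\ne\emptyset$.

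Label each $v$ by a uniform element of $S_v$. Label each $w$ by choosing a uniform edge $(w,v')$ and projecting a fresh uniform element of $S_{v'}$. Use an arbitrary label when the relevant set is empty. The expected fraction of satisfied edges is at least $\beta/r^2$, so $\beta\le r^2\zeta$. By a union bound over pairs, Case 3 has probability at most $k^2r^2\zeta=\eta$.

This proves $\Pr[\mathcal E]\le3\eta$. Next, consecutive values of $M_j$ differ by the factor $\eta^{-2}$. Given $B$, at most one $j$ therefore has $M_j\mathbf x(B)\in(\eta,1/\eta)$. With probability at least $1-4\eta$, neither this event nor $\mathcal E$ occurs, and then one of the following holds.

- $M_j\mathbf x(B)\ge1/\eta$. Then $f(\mathbf x)\ge1-\eta$.
- $M_j\mathbf x(B)\le\eta$. Then $B$ misses $S$, since a slot of $S$ would contribute at least $M_j\eta/M\ge1/\eta$. As $\mathcal E$ does not occur, $A$ misses $S$ too. There are $M$ slots, so $\mathbf x(A)\le\eta$ and $f(\mathbf x)\le(\kappa+1)\eta$.

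Since $u$ is Lipschitz and $u(0)=0$, it follows that
$$
\mathbb E\,u(f(\mathbf x))\le\max\{u(1),0\}+O(\eta)=\tau\max u+O(\eta). \tag{11}
$$
For small $\eta$, inequalities (10) and (11) prove the theorem for over-exposure.

For the variance penalty, multiply all probabilities by $\eta$ and add the zero scenario with probability $1-\eta$. By (1), the objective is $\eta\bigl(\mathbb E\,u(f(\mathbf x))+O(\eta)\bigr)$, where the expectation is over the original scenarios. So (10) and (11) give the same gap. $\square$
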